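\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Ahat}{\widehat{\mathbf{A}}}
\newcommand{\curX}{\mathbf{A}_{\textup{CUR}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Blind error certification and recovery\\ for totally nonnegative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\frenchspacing

\begin{abstract}
A CUR approximation can be built from a few rows and columns. Its error, however, cannot in general be assessed from a few entries, because a large residual may sit in a position that was never read. We show that this obstruction disappears for totally nonnegative matrices, which may be rectangular, arbitrarily coherent, and of full numerical rank. For every such $m\times n$ matrix without zero rows or columns, a deterministic algorithm reads $O((m+n)(r+\log(1/\eps))\log\min(m,n))$ entries and recovers \emph{every} entry to within $\eps\sigma_{r+1}$. For square matrices, this count is optimal up to the last logarithmic factor. Consequently, the error of every rank-$r$ approximation can be certified to high relative accuracy in every unitarily invariant norm, and a near-optimal approximation can be found, from a number of entries nearly linear in $(m+n)r$. The proof rests on an inequality between minors and permanents, which implies that the off-diagonal blocks of any totally nonnegative matrix satisfy $\sigma_k(\A_{12})\sigma_k(\A_{21})\le 2^{-k}\|\A\|_F^2$. Finally, we prove a recovery guarantee for inexact entries.
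\end{abstract}

\section{Introduction}
Many matrices can only be accessed one entry at a time, with each entry requiring a measurement or a simulation. The CUR decomposition \cite{GTZ,MD} suits this setting, since it is assembled from a few rows and columns. It is much harder to know whether the result is accurate. Sketching and leave-one-out estimators \cite{ET,LPPgn} rely on products with random vectors, and one such product already involves the whole matrix.

Lazzarino, Pearce and Pritchard \cite{LPP} call an error estimator \emph{blind} if it inspects only a small subset of the entries. They estimate the Frobenius error from a few extra columns of the residual, which works well when the residual is spread across the columns. They also prove that, in the worst case, any method that queries columns must query a constant fraction of them, because a single large entry may be hidden anywhere. The question left is the one a user of CUR most needs answered: for which matrices can one be certain about entries that have not been read?

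Several answers are known. One may assume that the singular vectors are incoherent or suitably sparse \cite{CD,CY}. One may assume that the entries are samples of a smooth kernel at known points, as in mosaic-skeleton and hierarchical approximation \cite{Tyr,Hack,Beb}. For positive semidefinite and diagonally dominant matrices, the largest residual entry in complete pivoting can be found on the diagonal \cite{CKM}. The semidefinite case is the best understood. Relative-error rank-$r$ approximation in the Frobenius norm takes $\widetilde\Theta(nr/\eps)$ entries \cite{MW,BCW}, and estimating the Frobenius norm takes $\Theta(n/\eps^2)$ entries \cite{BEMT}. Even there, high accuracy is expensive. Accurate estimation of the spectral norm requires $\Omega(n^2)$ entries, as one sees by adding a single off-diagonal pair of ones to the identity.

We consider the other classical notion of positivity. A matrix is \emph{totally nonnegative} if all its minors are nonnegative \cite{Karlin,Ando,FJ}. Examples include samples of the kernels $e^{xy}$ and $e^{-(x-y)^2}$ at increasing real points, Cauchy and Vandermonde matrices with increasing positive nodes, and B-spline collocation matrices. Other examples have no formula or smoothness to exploit, such as transition matrices of birth--death processes with arbitrary rates \cite{KM}, and hitting matrices between boundary arcs of planar networks \cite{Fomin}. The class has nonempty interior in $\mathbb{R}^{m\times n}$, so it has $mn$ free parameters. It is invariant under positive row and column scalings, so its members can be arbitrarily coherent.

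Our main result, Theorem~\ref{thm:main}, is that every totally nonnegative $\A$ without zero rows or columns can nevertheless be recovered from few entries. For any $r\ge0$ and $0<\eps\le 1/2$, we construct deterministically a compressed matrix $\Ahat$ with
\[
\max_{i,j}|\A_{i,j}-\Ahat_{i,j}|\le \eps\,\sigma_{r+1}(\A)
\quad\text{from}\quad
O\big((m+n)(r+\log(1/\eps))\log\min(m,n)\big)\ \text{entries}.
\]
No decay of the singular values is assumed. The matrix $\Ahat$ yields guaranteed two-sided bounds on the error of all rank-$r$ approximations at once, in all unitarily invariant norms. It also yields near-optimal low-rank approximations and a fast matrix-vector product. To our knowledge, no such guarantee was known for this class. We complement it with a lower bound that matches up to one logarithm, and with a version for inexact entries.

The proof has two parts. First, the residual of a cross approximation is totally nonnegative up to signs. This fact is classical, and we observe that it lets the matrix-searching algorithm of Aggarwal, Klawe, Moran, Shor and Wilber \cite{SMAWK} locate the largest residual entry. Second, we prove that two blocks of a totally nonnegative matrix, one strictly above and to the right of the other, cannot both have numerical rank exceeding $O(\log(1/\eps))$. Bounds of this type are usually derived from smoothness or from displacement structure \cite{Beb,BT}. Ours comes from counting paths in a planar network, using devices developed by Stembridge \cite{Stem} and by Rhoades and Skandera \cite{RS} for the study of immanants.

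\section{Preliminaries}
We first fix notation and state the classical results on which we rely.

\subsection{Notation}
Matrices are real and are denoted by bold capitals. We write $\M(\cI,\cJ)$ for the submatrix with rows $\cI$ and columns $\cJ$, taken in increasing order. A \emph{block} is a submatrix with consecutive rows and columns, and a \emph{line} is a row or a column. We write $|\M|$ for the entrywise absolute value and $\|\M\|_{\max}=\max_{i,j}|\M_{i,j}|$. The permanent of a square matrix is $\per\M=\sum_{w}\prod_i\M_{i,w(i)}$, where $w$ ranges over permutations.

Throughout, $\A\in\mathbb{R}^{m\times n}$, $d=\min(m,n)$, and $0<\eps\le1/2$. The singular values of $\A$ are $\sigma_1(\A)\ge\sigma_2(\A)\ge\cdots$, with $\sigma_j(\A)=0$ for $j>d$. The rank-$r$ truncated SVD $\A_r$ is a best rank-$r$ approximation in every unitarily invariant norm.

Algorithms may choose adaptively which entries to read, and arithmetic is exact. All implied constants are absolute.

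\subsection{The CUR Decomposition}
If $|\cI|=|\cJ|=r$ and $\A(\cI,\cJ)$ is nonsingular, the corresponding CUR or \emph{cross} approximation is
\begin{equation}\label{eq:cur}
\curX=\A(:,\cJ)\,\A(\cI,\cJ)^{-1}\A(\cI,:).
\end{equation}
Its residual is the result of $r$ steps of Gaussian elimination,
\begin{equation}\label{eq:ge}
\E_0=\A,\qquad \E_{t+1}=\E_t-\frac{\E_t(:,j_t)\,\E_t(i_t,:)}{\E_t(i_t,j_t)},
\end{equation}
where the indices in $\cI$ and $\cJ$ are ordered so that the pivots $\E_t(i_t,j_t)$ are nonzero. The product of the pivots is $\pm\det\A(\cI,\cJ)$. We never form $\E_t$. Once the pivot rows and columns are stored, one entry of $\E_t$ costs one entry of $\A$ and $O(t+1)$ operations. \emph{Complete pivoting} takes each pivot to be an entry of $\E_t$ of largest modulus.

\subsection{Totally Nonnegative Matrices}
A matrix is totally nonnegative (TN) if all its minors are nonnegative, and totally positive (TP) if they are all positive. Submatrices, transposes and block diagonal sums of TN matrices are TN. Every TN matrix $\M$ satisfies
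\begin{equation}\label{eq:tn2}
\M_{i,j'}\M_{i',j}\le \M_{i,j}\M_{i',j'}\qquad(i<i',\ j<j').
\end{equation}

Call a square nonnegative matrix \emph{elementary} if it is diagonal apart from at most one entry adjacent to the diagonal. Given elementary matrices $\mathbf{G}_1,\dots,\mathbf{G}_T$, a \emph{path} is a sequence of indices $(\pi_0,\dots,\pi_T)$ whose \emph{weight} $\prod_t\mathbf{G}_t(\pi_{t-1},\pi_t)$ is positive. Two paths \emph{meet} if they agree at some time $t$. The weight of a family of paths is the product of their weights. The first part of the next lemma is due to Whitney and Loewner, and the second to Karlin--McGregor and Lindstr\"om.

\begin{lemma}[\cite{KM,Lind,FZ}]\label{lem:paths}
Every square TN matrix is a limit of products $\M=\mathbf{G}_1\cdots\mathbf{G}_T$ of elementary matrices. For such a product, $\det\M(\cI,\cJ)$ is the total weight of the families of $|\cI|$ paths from $\cI$ to $\cJ$ in which no two paths meet.
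\end{lemma}

We also need the following form of Sylvester's identity; see \cite{Ando}.

\begin{lemma}\label{lem:schur}
Let $\A$ be TN and let $\E=\A-\curX$, with $\curX$ as in \eqref{eq:cur}. Put $s_x=(-1)^{\#\{i\in\cI:\,i>x\}}$ and $s'_y=(-1)^{\#\{j\in\cJ:\,j>y\}}$. Then $|\E_{x,y}|=s_xs'_y\E_{x,y}$, and $|\E|$ is TN. If $\A$ is TP, then $|\E|$ becomes TP when the rows $\cI$ and the columns $\cJ$ are deleted.
\end{lemma}
\begin{proof}
The rows $\cI$ and columns $\cJ$ of $\E$ vanish. Let $\mathcal{X}$ and $\mathcal{Y}$ have equal size and be disjoint from $\cI$ and $\cJ$, respectively. Applying Schur's determinant formula and sorting the indices gives
\[
\Big(\prod_{x\in\mathcal{X}}s_x\prod_{y\in\mathcal{Y}}s'_y\Big)\det\E(\mathcal{X},\mathcal{Y})
=\frac{\det\A(\cI\cup\mathcal{X},\cJ\cup\mathcal{Y})}{\det\A(\cI,\cJ)}.
\]
The right-hand side is nonnegative, and it is positive if $\A$ is TP.
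\end{proof}

\subsection{Matrix Searching}
A matrix $\mathbf{K}$ is \emph{totally monotone} if $\mathbf{K}_{i,j}<\mathbf{K}_{i,j'}$ implies $\mathbf{K}_{i',j}<\mathbf{K}_{i',j'}$ whenever $i<i'$ and $j<j'$.

\begin{lemma}[\cite{SMAWK}]\label{lem:smawk}
A largest entry in every row of an $h\times w$ totally monotone matrix can be found deterministically with $O(h+w)$ entry evaluations and operations in total.
\end{lemma}

\section{Searching the Residual}
We begin with the error of a given cross approximation. We explain why sampling whole columns still fails for TN matrices, and then show that suitably scattered entries succeed.

\subsection{Column Sampling}
Total nonnegativity alone does not rescue an estimator that reads whole columns. The hard instances of \cite{LPP} are TN whenever their rank-one block is nonnegative. Excluding zero lines is not enough either. The $n\times n$ identity with one diagonal entry enlarged is TN, and locating that entry takes on the order of $n$ whole rows or columns. On the other hand, the $n$ diagonal entries reveal it. For a general TN residual, the entries that play the role of the diagonal have to be found adaptively.

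\subsection{Matrix Searching for CUR}
A positive matrix satisfying \eqref{eq:tn2} is totally monotone. The next lemma handles zeros, including those created by elimination.

\begin{lemma}\label{lem:search}
Let $\M$ be an $h\times w$ TN matrix whose zero lines are known. Each of the following can be found with $O(h+w)$ evaluations of $\M$ and operations:
\begin{enumerate}
\item[(a)] the supports of all lines, which are intervals once the zero lines are deleted;
\item[(b)] a largest entry in every row;
\item[(c)] the zero lines of $\M-\M(:,j)\M(i,:)/\M_{i,j}$, for any given $(i,j)$ with $\M_{i,j}>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Delete the zero lines. By \eqref{eq:tn2}, if the two antidiagonal entries of a $2\times2$ submatrix are positive, then so are the other two.

(a) Let $l_i$ and $u_i$ be the first and last positions of a positive entry in row $i$, and let $l_i<j<u_i$. Column $j$ has a positive entry $(i',j)$. Pairing it with $(i,u_i)$ if $i'>i$, or with $(i,l_i)$ if $i'<i$, shows that $\M_{i,j}>0$. Thus the support of row $i$ is $[l_i,u_i]$. If $i<i'$ and $l_{i'}<l_i$, then pairing $(i,l_i)$ with $(i',l_{i'})$ gives $\M_{i,l_{i'}}>0$, which is impossible. Hence $l_i$ is nondecreasing, and likewise so is $u_i$.

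Set $l_0=u_0=1$. We find $l_i$ by scanning row $i$ to the right from $l_{i-1}$, and $u_i$ by scanning to the right from $\max(l_i,u_{i-1})$. These scans use $O(h+w)$ entries in total. Columns are treated by transposition.

(b) Define $\mathbf{K}_{i,j}$ to be $j-l_i$ for $j<l_i$, to be $\M_{i,j}$ for $l_i\le j\le u_i$, and to be $u_i-j$ for $j>u_i$. This matrix has the same row maxima as $\M$, so by Lemma~\ref{lem:smawk} it suffices to show that it is totally monotone. Let $i<i'$, $j<j'$ and $\mathbf{K}_{i,j}<\mathbf{K}_{i,j'}$. Then $j<u_i\le u_{i'}$, and there are three cases.
\begin{itemize}
\item If $j\ge l_{i'}$, then $\mathbf{K}_{i,j}>0$, so $j'\le u_i$. All four entries lie in the supports, and \eqref{eq:tn2} gives $\mathbf{K}_{i',j}<\mathbf{K}_{i',j'}$.
\item If $j<l_{i'}$ and $j'\le u_{i'}$, the same inequality follows from the definition of $\mathbf{K}$.
\item If $j<l_{i'}$ and $j'>u_{i'}$, then both entries in row $i$ are negative, and
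$\mathbf{K}_{i',j}\le j-l_i<u_i-j'\le\mathbf{K}_{i',j'}$.
\end{itemize}

(c) Row $x$ becomes zero exactly when it is proportional to row $i$. This requires the two rows to have the same support. On a common support, their ratio is monotone by \eqref{eq:tn2}, so it is constant exactly when its values at $l_i$ and $u_i$ agree. This test uses $O(1)$ entries per row, and the same applies to columns.
\end{proof}

Elimination commutes with sign changes of rows and columns. Lemmas~\ref{lem:schur} and~\ref{lem:search} therefore show that \emph{each step of complete pivoting on an $h\times w$ TN matrix with known zero lines needs only $O(h+w)$ entries}, and that the zero lines remain known afterwards.

They also give an unbiased estimator whose relative variance is bounded however concentrated the residual is. For this we use Cohen's method of estimating a sum through minima of exponential variables \cite{Cohen}.

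\begin{theorem}\label{thm:estimator}
Let $\A$ be TN without zero lines, let $\curX$ be as in \eqref{eq:cur} with $r<d$, and let $q\ge3$ be an integer. The error $\|\A-\curX\|_{\max}$ can be computed exactly from $O((r+1)(m+n))$ entries. From $O((r+q)(m+n))$ entries, one can compute a random variable $Z$ with
\[
\mathbb{E}[Z]=\|\A-\curX\|_F^2,\qquad \operatorname{Var}(Z)\le\frac{\|\A-\curX\|_F^4}{q-2}.
\]
If $\A$ is TP, these tasks need only $O(m+n)$ and $O(q(m+n))$ entries, respectively, beyond those used in $\curX$.
\end{theorem}
\begin{proof}
Let $\E=\A-\curX$. Its zero lines are found by $r$ applications of Lemma~\ref{lem:search}(c). If $\A$ is TP, they are the rows $\cI$ and the columns $\cJ$, and no search is needed. Lemma~\ref{lem:search}(b) then gives $\|\E\|_{\max}$.

Draw independent standard exponential variables $\xi_1,\dots,\xi_n$. The matrix $|\E|\operatorname{diag}(\xi_j^{-1/2})$ is TN, and its row maxima determine $Y_i=\min_j\xi_j/\E_{i,j}^2$ for every nonzero row $i$. The variable $Y_i$ is exponential with rate $\lambda_i=\|\E(i,:)\|_2^2$. Repeat this $q$ times independently and let $\Gamma_i$ be the sum of the $q$ values of $Y_i$. Since $\Gamma_i$ has a gamma distribution, $(q-1)/\Gamma_i$ has mean $\lambda_i$ and standard deviation $\lambda_i/\sqrt{q-2}$. Set $Z=\sum_i(q-1)/\Gamma_i$, summing over the nonzero rows. The standard deviation of a sum is at most the sum of the standard deviations, which proves the claim.
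\end{proof}

\section{Blind recovery}
Theorem~\ref{thm:estimator} covers two norms and one kind of approximation. To certify arbitrary low-rank approximations to high accuracy, we recover the matrix itself.

Algorithm~\ref{alg:recover} tries to approximate a block with fewer than $k$ steps of complete pivoting. If this fails, it divides the block into four and tries again. Adaptive subdivision of this kind is familiar in hierarchical low-rank approximation; see in particular \cite{MRK}. For TN matrices, we can guarantee both that every accepted block is accurate and that few blocks are divided.

\paragraph{Choice of pivots.}
Pivots are found by Lemma~\ref{lem:search}. The test on the residual is therefore exact, even though most entries of the block are not read.

\paragraph{Number of pivots.}
We let $k(\eps)$ be the smallest positive integer $k$ with
\begin{equation}\label{eq:k}
2k\,2^{-k/2}\le\eps.
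\end{equation}
Thus $2\le k(\eps)\le\lceil4\log_2(8/\eps)\rceil$. This number depends neither on $\A$ nor on its dimensions.

\begin{algorithm}[ht]
\caption{Blind recovery of a totally nonnegative matrix}\label{alg:recover}
\begin{algorithmic}[1]
\Require entry access to a TN matrix $\A$ without zero lines, tolerance $\eps$
\State Find the supports of all lines and $\mu=\|\A\|_{\max}$ by Lemma~\ref{lem:search}
\State $k\gets k(\eps)$; place the whole matrix in a queue
\While{the queue is not empty}
\State Remove a block $\B$ from the queue; set $\E_0=\B$ implicitly and $t\gets0$
\While{$t<k$ and $\|\E_t\|_{\max}>\eps\mu$}
\State Perform step \eqref{eq:ge} with complete pivoting; $t\gets t+1$
\EndWhile
\If{$t<k$}
\State Accept: store the cross approximation $\B-\E_t$ as this block of $\Ahat$
\Else
\State Reject: halve the rows and the columns of $\B$ and queue the four blocks
\EndIf
\EndWhile
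\State \Return $\Ahat$, with each block in factored form
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
A rejected block contains a large minor of order $k$. We first show that two large minors cannot lie in opposite off-diagonal corners. We then bound the number of rejected blocks, and finally pass from absolute to relative accuracy.

The important feature of the following inequality is that its exponent is the \emph{product} of the two orders.

\begin{theorem}\label{thm:crossing}
Let $a,b\ge1$, let $N=a+b$, and let
\[
\M=\begin{pmatrix}\M_{11}&\M_{12}\\ \M_{21}&\M_{22}\end{pmatrix}\in\mathbb{R}^{N\times N}
\]
be TN, where $\M_{12}$ is $a\times a$ and $\M_{21}$ is $b\times b$. Then
\begin{equation}\label{eq:crossing}
\det\M_{12}\,\det\M_{21}\le2^{-ab}\per\M.
\end{equation}
\end{theorem}
\begin{proof}
By continuity and Lemma~\ref{lem:paths}, we may assume that $\M=\mathbf{G}_1\cdots\mathbf{G}_T$ with elementary factors. A \emph{system} is an $N$-tuple of paths with distinct endpoints in which the $i$th path starts at $i$. The total weight of all systems is $\per\M$.

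Color the first $a$ paths red and the others blue. Call a system \emph{good} if paths of the same color never meet and the red paths end at $b+1,\dots,N$. By Lemma~\ref{lem:paths}, the total weight of the good systems is $\det\M_{12}\det\M_{21}$. We will partition the systems into classes of constant weight, in each of which at most a fraction $2^{-ab}$ is good.

\emph{Step 1: the classes.}
Let $z_1(t)\le\dots\le z_N(t)$ be the sorted positions of the paths at time $t$. Call $z_c(\cdot)$ the $c$th \emph{track}, and put two systems in the same class if they have the same tracks. An elementary factor permits a move between only one pair of neighboring positions, and in only one direction. Hence $\pi_{t-1}<\pi'_{t-1}$ implies $\pi_t\le\pi'_t$ for any two paths. It follows that the steps taken at time $t$ are, as a multiset, $(z_c(t-1),z_c(t))$ for $c=1,\dots,N$. The tracks therefore determine the weight.

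\emph{Step 2: the size of a class.}
Fix a class that contains a good system. Since there are two colors, no three tracks coincide at any time. An \emph{encounter} consists of an index $c$ and a maximal time interval on which $z_c=z_{c+1}$. No encounter includes time $0$ or $T$, and encounters that share a track are disjoint in time. List the encounters by starting time, breaking ties arbitrarily, and let $c_1,\dots,c_L$ be their indices.

By Step 1, every system in the class is obtained by letting the paths follow the tracks and deciding, at the end of each encounter, whether the two paths keep their tracks or exchange them. All decisions are allowed, and different decisions give different systems. The class thus has exactly $2^L$ members.

\emph{Step 3: the good systems in a class.}
Record the colors of the $N$ tracks after each encounter. The initial coloring has $a$ reds followed by $b$ blues. A system is good exactly when each encounter involves two different colors and the final coloring is $x^\star$, which has $b$ blues followed by $a$ reds.

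Let $v_\ell(x)$ be the number of ways to make the first $\ell$ decisions so that each of these encounters involves different colors and the resulting coloring is $x$. Write $c=c_\ell$, and let $x^{(c)}$ be $x$ with positions $c$ and $c+1$ exchanged. Then
\begin{equation}\label{eq:rec}
v_\ell(x)=\mathbf{1}[x_c\ne x_{c+1}]\,\big(v_{\ell-1}(x)+v_{\ell-1}(x^{(c)})\big).
\end{equation}
The number of good systems is $v_L(x^\star)>0$, so no $v_\ell$ vanishes identically.

We claim that $v_\ell=2^{\lambda_\ell}\mathbf{1}_{S_\ell}$, where the set $S_\ell$ is specified as follows: certain disjoint pairs of tracks must have opposite colors, and every unpaired track has a prescribed color. For $\ell=0$ this holds with no pairs and $\lambda_0=0$. For the inductive step there are two cases.
\begin{enumerate}
\item[(i)] Tracks $c$ and $c+1$ are paired with each other. Then \eqref{eq:rec} gives $v_\ell=2v_{\ell-1}$, so $S_\ell=S_{\ell-1}$ and $\lambda_\ell=\lambda_{\ell-1}+1$.
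\item[(ii)] They are not paired with each other. Within $S_{\ell-1}$, the color of track $c$ is then determined by the colors outside $\{c,c+1\}$. So if $x_c\ne x_{c+1}$, at most one of $x$ and $x^{(c)}$ lies in $S_{\ell-1}$, and $\lambda_\ell=\lambda_{\ell-1}$. In $S_\ell$, tracks $c$ and $c+1$ form a pair. If both previously had partners, those partners now form a pair. If only one had a partner, that partner inherits the prescribed color of the other. If neither had a partner, their prescribed colors were different, since $v_\ell\ne0$, and nothing else changes.
\end{enumerate}
This proves the claim.

For a coloring $x$, let $\operatorname{inv}(x)$ count the pairs of tracks in which a blue track precedes a red one. Exchanging neighbors changes this number by at most one. Hence $\max_{x\in S_\ell}\operatorname{inv}(x)$ is unchanged in case (i) and grows by at most one in case (ii). It starts at $0$ and ends at $\operatorname{inv}(x^\star)=ab$. Case (ii) therefore occurs at least $ab$ times, and $\lambda_L\le L-ab$. At most $2^{L-ab}$ of the $2^L$ systems in the class are good. Summing over the classes proves \eqref{eq:crossing}.
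\end{proof}

The algorithm uses Theorem~\ref{thm:crossing} directly, but its meaning is clearest in terms of singular values.

\begin{corollary}\label{cor:sv}
Partition a TN matrix $\A$ into $2\times2$ blocks of any sizes, with off-diagonal blocks $\A_{12}$ and $\A_{21}$. For every $k\ge1$,
\[
\sigma_k(\A_{12})\,\sigma_k(\A_{21})\le2^{-k}\|\A\|_F^2.
\]
In particular, if $\A$ and the partition are symmetric, then $\sigma_k(\A_{12})\le2^{-k/2}\|\A\|_F$.
\end{corollary}
\begin{proof}
By the Cauchy--Binet formula, the squares of the $k\times k$ minors of a matrix sum to at least $\sigma_k^{2k}$. Each choice of $k\times k$ submatrices of $\A_{12}$ and $\A_{21}$ determines a different submatrix of $\A$ of order $N=2k$. By \eqref{eq:crossing} and the Cauchy--Schwarz inequality,
\[
\big(\sigma_k(\A_{12})\sigma_k(\A_{21})\big)^{2k}
\le4^{-k^2}\sum_{|\cI|=|\cJ|=N}\big(\per\A(\cI,\cJ)\big)^2
\le4^{-k^2}N!\sum_{\cI,\cJ,w}\ \prod_{i\in\cI}\A_{i,w(i)}^2,
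\]
where $w$ ranges over bijections from $\cI$ to $\cJ$. Each product occurs $N!$ times in the expansion of $(\sum_{i,j}\A_{i,j}^2)^N$. The right-hand side is therefore at most $4^{-k^2}\|\A\|_F^{4k}$.
\end{proof}

We can now bound the cost of the algorithm.

\begin{theorem}\label{thm:recover}
Let $\A$ be TN without zero lines, and let $k=k(\eps)=O(\log(1/\eps))$. Algorithm~\ref{alg:recover} returns $\Ahat$ with
\[
\|\A-\Ahat\|_{\max}\le\eps\|\A\|_{\max}.
\]
It reads $O((m+n)k\log(2d))$ entries and performs $O((m+n)k^2\log(2d))$ operations. Every block of $\Ahat$ is a cross approximation of rank less than $k$, and the heights and widths of the blocks sum to $O((m+n)\log(2d))$.
\end{theorem}
\begin{proof}
The accepted blocks partition the matrix and satisfy the error bound by construction. The zero lines of any block are known from the supports found in line~1. By Lemmas~\ref{lem:schur} and~\ref{lem:search}, processing an $h\times w$ block takes $O(k(h+w))$ entries and $O(k^2(h+w))$ operations. It remains to bound the sum of $h+w$ over the processed blocks.

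After $\ell$ halvings, the rows are divided into $2^\ell$ intervals of length at most $\lceil m/2^\ell\rceil$, and similarly for the columns. Index the blocks at level $\ell$ by $(u,v)\in\{1,\dots,2^\ell\}^2$. We claim that at most one block is rejected for each value of $u+v$.

A rejected block has $k$ pivots of modulus greater than $\eps\mu$, so it contains a $k\times k$ minor greater than $(\eps\mu)^k$. Suppose that two rejected blocks have the same $u+v$. Then one lies strictly above and to the right of the other. Their pivot submatrices are thus the off-diagonal blocks of a $2k\times2k$ submatrix $\M$ of $\A$. Theorem~\ref{thm:crossing} and \eqref{eq:k} give
\[
(\eps\mu)^{2k}<2^{-k^2}\per\M\le2^{-k^2}(2k)!\,\mu^{2k}\le\big(2k\,2^{-k/2}\mu\big)^{2k}\le(\eps\mu)^{2k},
\]
a contradiction.

Hence fewer than $2^{\ell+1}$ blocks are rejected at level $\ell$. A rejected block has at least $k\ge2$ rows and columns. This forces $2^\ell<d$, so its height and width sum to at most $2(m+n)/2^\ell$. The corresponding sum over its four children is twice as large. Each level therefore contributes at most $8(m+n)$, and the total is at most $(m+n)(1+8\lceil\log_2d\rceil)$.
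\end{proof}

In particular, $\Ahat$ can be applied to a vector in $O((m+n)\log(1/\eps)\log(2d))$ operations. Fast transforms for individual TN kernels, such as the Laplace kernel and the one-dimensional Gaussian, were derived from analytic expansions \cite{Rokhlin,GS}. Theorem~\ref{thm:recover} gives one for the whole class, using only entry access.

Since the class is preserved by elimination, we may apply this result to a residual. This gives our main theorem.

\begin{theorem}\label{thm:main}
Let $\A$ be TN without zero lines, let $r\ge0$ be an integer, and put $K=r+\log(1/\eps)$. A deterministic algorithm reads $O((m+n)K\log(2d))$ entries, performs $O((m+n)K^2\log(2d))$ operations, and returns $\Ahat$ with
\begin{equation}\label{eq:main}
\|\A-\Ahat\|_{\max}\le\eps\,\sigma_{r+1}(\A).
\end{equation}
Storing $\Ahat$ and applying it to a vector both cost $O((m+n)K\log(2d))$.
\end{theorem}
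\begin{proof}
Perform $r$ steps of complete pivoting on $\A$, which takes $O(r(m+n))$ entries. If the residual vanishes at any point, we have recovered $\A$ exactly. Otherwise, let $p_t=\|\E_t\|_{\max}>0$ for $0\le t\le r$. By Lemma~\ref{lem:schur} and \eqref{eq:ge}, each entry of $\E_{t+1}$ is, up to sign, a difference of two numbers in $[0,p_t]$. Thus $p_0\ge\dots\ge p_r$.

We bound $p_r$ by a standard argument; compare \cite{CKM}. The submatrix formed by the first $r+1$ pivots, in pivot order, factors as $\mathbf{LDU}$. Here $|\mathbf{D}|=\operatorname{diag}(p_0,\dots,p_r)$, and $\mathbf{L},\mathbf{U}$ are unit triangular with entries of modulus at most one. All row and column sums of $|\mathbf{L}^{-1}|$ and $|\mathbf{U}^{-1}|$ are at most $2^r$, so both inverses have spectral norm at most $2^r$. Consequently,
\[
\sigma_{r+1}(\A)\ge\sigma_{r+1}(\mathbf{LDU})\ge4^{-r}p_r.
\]

The matrix $|\E_r|$ is TN and its zero lines are known. Delete them and apply Theorem~\ref{thm:recover} with tolerance $4^{-r}\eps$, for which $k=O(K)$. Restoring the zero lines and the signs in Lemma~\ref{lem:schur} gives $\widehat\E$ with
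\[
\|\E_r-\widehat\E\|_{\max}\le4^{-r}\eps p_r\le\eps\sigma_{r+1}(\A).
\]
Return $\Ahat=(\A-\E_r)+\widehat\E$, where the first term is a stored cross approximation of rank $r$. Each entry of $\E_r$ costs one entry of $\A$ and $O(r+1)$ operations, so the stated costs follow.
\end{proof}

The bound does not depend on the ratio $\sigma_1/\sigma_{r+1}$. It therefore gives relative error certificates, however small the error is.

\begin{corollary}\label{cor:certify}
Let $\A$ be TN without zero lines. From $O((m+n)(r+\log(mn/\eps))\log(2d))$ entries, one can construct deterministically a matrix $\Ahat$ such that, for every $\B$ of rank at most $r$ and every unitarily invariant norm,
\begin{equation}\label{eq:cert}
\frac{\|\Ahat-\B\|}{1+\eps}\le\|\A-\B\|\le\frac{\|\Ahat-\B\|}{1-\eps}.
\end{equation}
Moreover, $\|\A-\Ahat_r\|\le\frac{1+\eps}{1-\eps}\|\A-\A_r\|$, and $|\sigma_j(\Ahat)-\sigma_j(\A)|\le\eps\sigma_j(\A)$ for $j\le r+1$.
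\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with tolerance $\eps/(mn)$. Scale the norm so that a matrix whose only nonzero entry is a one has norm one. Then
\[
\|\A-\Ahat\|\le mn\|\A-\Ahat\|_{\max}\le\eps\sigma_{r+1}(\A)\le\eps\|\A-\B\|,
\]
and \eqref{eq:cert} follows from the triangle inequality. For the second claim, apply \eqref{eq:cert} to $\Ahat_r$ and $\A_r$, and use $\|\Ahat-\Ahat_r\|\le\|\Ahat-\A_r\|$. The last claim is Weyl's inequality.
\end{proof}

The interval \eqref{eq:cert} holds with certainty. It applies to CUR approximations with rectangular, truncated or regularized cores, and to any number of them chosen adaptively. If $\B$ is given in factored form, then $\Ahat-\B$ has low rank on every block, so $\|\Ahat-\B\|_F$ can be evaluated within the operation bound for constructing $\Ahat$.

For TP matrices, the order of the rows and columns need not be known. Sort the columns by the ratio of any two rows, and then sort the rows by the ratio of the second column to the first. By the strict form of \eqref{eq:tn2}, this restores both orders or reverses both. In either case the result is TP, and only $2(m+n)$ entries have been read.

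\paragraph{Worst-case.}
We now show that the hypothesis on zero lines cannot be dropped, and that the dependence on $r$ and $\eps$ in Theorem~\ref{thm:main} is optimal. As in \cite{LPP}, we hide a change in one entry. Here the changed matrix must remain TN.

\begin{theorem}\label{thm:lower}
Let $m=n$ and $0\le r<n$. Consider a randomized, possibly adaptive, algorithm that achieves \eqref{eq:main} with probability at least $2/3$ on every TN matrix without zero lines. On some such matrix, it reads
\[
\Omega\big(n\min\{n,\ r+\log(1/\eps)\}\big)
\]
entries in expectation. If it must also handle TN matrices with unknown zero lines, it reads $\Omega(n^2)$ entries.
\end{theorem}
\begin{proof}
Suppose that two admissible inputs differ in one entry and that no output is valid for both. With the same random choices, the algorithm behaves identically on them until it reads that entry. It must therefore read the entry with probability at least $1/3$. If one input has $P$ entries that can each be changed in this way, the algorithm reads at least $P/3$ entries of that input in expectation.

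When zero lines are allowed, take the zero matrix and change any entry to one. This gives $P=n^2$. Without zero lines, changing a diagonal entry of the identity to $4$ gives $P=n$.

For $r\ge2$, let $s=\lfloor r/2\rfloor$. Take the block diagonal sum of TP matrices of sizes $(n-s)\times s$ and $s\times(n-s)$. A sufficiently small change to an entry of either block leaves the matrix TN and of rank at most $r$. In that case \eqref{eq:main} demands exact recovery, so $P=2s(n-s)\ge sn$.

Finally, let $b=\min\{n,\lfloor\ln(1/\eps)/12\rfloor\}$ and suppose that $b\ge1$. Take the block diagonal sum of $\lfloor n/b\rfloor$ copies of the TP matrix $(1/(i+j))_{i,j\le b}$, padded with an identity. Every $t\times t$ submatrix of a copy is a Cauchy matrix $\mathbf{C}=(1/(x_i+y_j))$ with increasing integer nodes in $[1,b]$. The formula for its inverse gives
\[
|(\mathbf{C}^{-1})_{j,i}|
=\frac{\prod_{l}(x_i+y_l)(x_l+y_j)}{(x_i+y_j)\prod_{l\ne i}|x_i-x_l|\prod_{l\ne j}|y_j-y_l|}
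\le2b\left(\frac{(4b)^{t-1}}{(t-1)!}\right)^2\le2b\,e^{8b}<e^{10b}.
\]
Here we used $\prod_{l\ne i}|x_i-x_l|\ge(i-1)!\,(t-i)!\ge(t-1)!/2^{t-1}$, and the same bound for the nodes $y_l$. Adding $\delta=e^{-10b}$ to entry $(i,j)$ multiplies $\det\mathbf{C}$ by $1+\delta(\mathbf{C}^{-1})_{j,i}>0$. So any one entry of any copy can be increased by $\delta$ while the matrix remains TN. Both matrices have $\sigma_{r+1}\le\sigma_1\le b$, and $2\eps b\le2b\,e^{-12b}<\delta$, so no output is valid for both. This gives $P=\lfloor n/b\rfloor b^2\ge nb/2$.

The largest of the three values of $P$ obtained without zero lines gives the stated bound.
\end{proof}

The construction with $s=\lfloor r/2\rfloor$ also shows that certification alone needs $\Omega(nr)$ entries. Indeed, if $\B$ is the unchanged matrix, then a relative error estimate must distinguish a zero error from a nonzero one.

\section{Recovery from inexact entries}
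Lemma~\ref{lem:search} tests for exact zeros and compares residual entries that may be extremely small. One might therefore suspect that our results depend on infinitely precise data. We show that, for absolute accuracy $\eps$, it is enough to know each entry to $O(\log(1/\eps)+\log\log m)$ bits.

The absence of zero rows must now be replaced by a quantitative condition. Otherwise, a positive rank-one matrix could have one entry equal to one and all others below the noise level.

\begin{theorem}\label{thm:noise}
There is an absolute constant $C$ with the following property. Let $\A$ be TN with $\|\A\|_{\max}\le1$, and suppose that every row has an entry of size at least $\eps$. Suppose that we can only read entries of a matrix $\widetilde\A$, not necessarily TN, with
\[
\|\widetilde\A-\A\|_{\max}\le\eta:=\eps^C/\log_2(2m).
\]
Then a deterministic algorithm reads $O((m+n)\log(1/\eps)\log(2m)\log(2d))$ entries and returns $\Ahat$, with the block structure of Theorem~\ref{thm:recover} and block ranks $O(\log(1/\eps))$, such that $\|\A-\Ahat\|_{\max}\le\eps$.
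\end{theorem}
\begin{proof}
Set
\[
k=k(\eps/5),\qquad\beta=2^{-k}\eps/16,\qquad\gamma=\beta/4,\qquad\alpha=\gamma^2\beta/2,\qquad\zeta=18^k\eta.
\]
Since $k=O(\log(1/\eps))$, we can choose $C$ so that $\zeta\le\alpha/(16\log_2(2m))$. We first describe two routines. Each acts on an $h\times w$ TN matrix $\M$, with $h\le m$, whose entries are observed with error at most $\zeta$. Each reads $O(h+w\log(2m))$ entries. Write $\rho(x)=\max_y\M_{x,y}$.

\emph{Search.} Given a list of rows with $\rho(x)\ge\alpha$, this routine finds for each of them a column $y_x$ with $\M_{x,y_x}\ge\frac34\rho(x)$.

Read the middle row $x$ of the list over the current range of columns, and let $y_x$ be the position of the largest observed value. Recurse on the earlier rows with the columns up to $y_x$, and on the later rows with the columns from $y_x$ on. If the maximum of row $x$ over its range is at least $\alpha/2$, then $\M_{x,y_x}$ is at least $\theta=1-4\zeta/\alpha$ times that maximum. By \eqref{eq:tn2}, we then have $\M_{x',y_x}\ge\theta\M_{x',y}$ for $x'<x$ and all $y>y_x$ in the range, and symmetrically for $x'>x$. Each level thus loses at most a factor $\theta$. There are at most $\log_2(2m)$ levels and $\theta^{\log_2(2m)}\ge3/4$, so the guarantee follows by induction. The ranges at one level overlap only at endpoints, which gives the cost.

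\emph{Trim.} Suppose that the rows $x_1,\dots,x_s$ satisfy
\begin{equation}\label{eq:quasi}
\rho(x_v)\ge\gamma\rho(x_u)\qquad(u<v).
\end{equation}
This routine discards some rows with $\rho\le2\beta$, so that all remaining rows have $\rho\ge\alpha$.

Call a row \emph{low} if all its observed entries are at most $\gamma\beta$. By bisection, reading $O(\log(2m))$ whole rows, find $u\in\{0,\dots,s\}$ such that $x_u$ is low (if $u>0$) and $x_{u+1}$ is not (if $u<s$). Discard $x_1,\dots,x_u$. By \eqref{eq:quasi}, these rows have $\rho\le(\gamma\beta+\zeta)/\gamma\le2\beta$. The others have $\rho\ge\gamma(\gamma\beta-\zeta)\ge\alpha$.

\emph{Processing a block.}
We run Algorithm~\ref{alg:recover} with a modified pivot search. For a given block, let $\E_t$ and $\widetilde\E_t$ be the residuals obtained from $\A$ and $\widetilde\A$ with the same pivots. The matrix $\M_t=2^{-t}|\E_t|$ is TN, and we observe it through $2^{-t}|\widetilde\E_t|$. Let $\rho_t$ denote its row maxima. We maintain a list of rows and the following invariants:
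\begin{enumerate}
\item[(a)] $\|\M_t\|_{\max}\le1$ and $\|\widetilde\E_t-\E_t\|_{\max}\le18^t\eta$;
\item[(b)] listed rows have $\rho_t\ge\alpha$, and unlisted rows have $\rho_t\le4\beta$.
\end{enumerate}

To initialize the lists, run Search once on all of $\A$. This gives columns $y_x$ with $\A_{x,y_x}\ge3\eps/4\ge\gamma$. For a given block, list the rows for which $y_x$ lies in its column range. If $y_x$ lies to the left of the range, $x'<x$, and $y$ is in the range, then \eqref{eq:tn2} gives
\[
\gamma\A_{x',y}\le\A_{x,y_x}\A_{x',y}\le\A_{x',y_x}\A_{x,y}\le\A_{x,y}.
\]
The rows with $y_x$ to the left therefore satisfy \eqref{eq:quasi}. Those with $y_x$ to the right satisfy it in reverse order. Two calls to Trim establish (b) for $t=0$, and (a) is immediate.

At step $t<k$, run Search on the listed rows of $\M_t$. Remove each row whose observed value at the returned column is at most $2\beta$. Removed rows have $\rho_t\le\frac43(2\beta+\zeta)\le4\beta$, and remaining rows have $\rho_t\ge\beta$. Let $\tilde p$ be the largest of the remaining observed values, or zero if there are none.

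If $2^t\tilde p\le\eps/4$, accept the block. In this case,
\[
\|\E_t\|_{\max}\le2^t\max\{4\beta,\tfrac43(\tilde p+\zeta)\}\le\eps/2.
\]
The cross approximation computed from $\widetilde\A$ then differs from this block of $\A$ by at most $\eta+\eps/2+\zeta\le\eps$ in each entry.

Otherwise, pivot at the position $(i,j)$ of $\tilde p$. Write $\M=\M_t$ and $p=\M_{i,j}$. Since $\tilde p>4\beta\ge16\zeta$, we have
\[
2^tp>\eps/5,\qquad\|\M\|_{\max}\le\tfrac43(\tilde p+\zeta)\le2p.
\]

\emph{Restoring the invariants.}
The next matrix $\mathbf{N}=\M_{t+1}$ has entries
\[
\mathbf{N}_{x,y}=\frac{|\Delta_{x,y}|}{2p},\qquad\Delta_{x,y}=p\M_{x,y}-\M_{x,j}\M_{i,y}.
\]
Both terms of $\Delta_{x,y}$ lie in $[0,2p\rho_t(x)]$, so $\rho_{t+1}(x)\le\rho_t(x)$. This proves the first part of (a) and shows that unlisted rows stay small.

For the second part of (a), suppose that $|f|,|g|\le2|\pi|$ and that each of $f,g,\pi$ is perturbed by at most $\delta\le|\pi|/2$. Then $|\tilde g/\tilde\pi|\le5$ and $|\tilde g/\tilde\pi-g/\pi|\le6\delta/|\pi|$, so $fg/\pi$ changes by at most $17\delta$. We apply this to \eqref{eq:ge} with $\delta=18^t\eta\le\eps/10$ and obtain the bound $18^{t+1}\eta$.

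For (b), let $x$ be a listed row and let $x'$ lie strictly between $i$ and $x$. We have the identity
\[
\M_{x',j}\Delta_{x,y}=\M_{x,j}\Delta_{x',y}+p\,\big(\M_{x',j}\M_{x,y}-\M_{x,j}\M_{x',y}\big).
\]
By \eqref{eq:tn2}, each term on the right either vanishes or has the sign of $(x-i)(y-j)$. Since $\M_{x',j}\le1$, it follows that
\[
\rho_{t+1}(x)\ge\M_{x,j}\,\rho_{t+1}(x').
\]
Also $\M_{x,y}\le2\mathbf{N}_{x,y}+2\M_{x,j}$, so $\beta\le\rho_t(x)\le2\rho_{t+1}(x)+2\M_{x,j}$. Thus $\rho_{t+1}(x)\ge\gamma$ or $\M_{x,j}\ge\gamma$. In both cases $\rho_{t+1}(x)\ge\gamma\rho_{t+1}(x')$. The listed rows on each side of the pivot, ordered away from it, therefore satisfy \eqref{eq:quasi}. Removing row $i$ and calling Trim on both sides restores (b).

\emph{Cost.}
A block is rejected after $k$ pivots. Each true pivot has modulus greater than $\eps/5$, so this block of $\A$ has a minor greater than $(\eps/5)^k$. The count in the proof of Theorem~\ref{thm:recover} now applies with $\mu=1$ and tolerance $\eps/5$. An $h\times w$ block costs $O(k(h+w)\log(2m))$ entries, which gives the stated total.
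\end{proof}

\section{Discussion}
Blind error estimation fails in general because the entries that have been read say nothing about the others. We have shown that, for totally nonnegative matrices without zero lines, a nearly linear number of entries determines all the others to high accuracy. The error of a CUR approximation can then be enclosed in a guaranteed interval in any unitarily invariant norm, with no assumption on coherence, smoothness or spectral decay.

The results have limits. Total nonnegativity has to be known from the origin of the matrix. The transmission matrix $\exp(-\mu_it_j)$ of a single material has this property after sorting, but the mixtures in the spectro-microscopy data of \cite{LPP} need not. The algorithms also require access to scattered entries. The exponent $C$ in Theorem~\ref{thm:noise} is large, we have not analyzed rounding errors in the elimination, and we report no numerical experiments.

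Three questions remain open. The first is whether nested bases can remove the factor $\log d$ between Theorems~\ref{thm:main} and~\ref{thm:lower}. The second is the best constant that can replace $2$ in Corollary~\ref{cor:sv}. The third is whether noise of size $\eta$ permits recovery with error nearly linear in $\eta$.

\end{document}
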